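# Description languages for uniform learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In uniform inductive inference an algorithm reads a description of a class of recursive functions and has to produce a learner for that class. Zilles showed that this can fail for classes of one or two functions, and that such classes separate the usual inference criteria. Her descriptions come from an acceptable numbering. We determine how much of the failure is due to this choice, by considering all decidable description languages that express the same classes as hers, the recursive cores.

One such language, with exactly one description per core, admits an almost universal meta-learner. For identification in the limit, and for its refinements by mind change bounds or by consistent, conform, total or convergently incorrect hypotheses, a single algorithm decides learnability and returns a learner whenever one exists. The only exceptions are finite classes, at most one of each cardinality. No such language avoids exceptions: in each of them the finite classes reproduce the classical hierarchy exactly. For behaviourally correct learning in a fixed acceptable hypothesis space, each of them fails on infinite classes as well.

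## 1 Introduction

Inductive inference studies algorithms that find a program for a recursive function from a growing sample of its values. In Gold's model [6] the conjectures must converge to a correct program. Varying the mode of convergence, or the demands on the intermediate conjectures, gives a hierarchy of inference criteria, see [4,16].

A general method of learning should turn a description of a class into a learner for that class. This task is called uniform learning. Negative results are known both for functions [9,15] and for languages [1,10,12]. In the model of Zilles [16], a description is an index of a partial-recursive numbering, and the class described is its *recursive core*, the set of total functions it enumerates. She proves that the classical hierarchy reappears in this model, and that cores of one or two functions usually witness the separations. Stronger forms of these separations are given in [17].

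Finite classes are trivial to learn, so [16] attributes the difficulty to an inadequate choice of descriptions. The proofs indeed use the recursion theorem, and hence the acceptability of the numbering of descriptions. In the other direction, [15] shows that, for a given criterion, well-chosen descriptions make all solvable problems uniformly solvable.

This suggests looking for a better description language. We make two demands on it. It must be decidable which numbers are descriptions. And the language must be *complete*, i.e. describe every recursive core, learnable or not. Does some such language permit universal meta-learning? If not, which obstacles occur in all of them? The answer has three parts.

1. **Almost all obstacles can be removed** (Theorem 11). There is a decidable language, with exactly one description for each core, in which learnability can be decided and learners can be computed. This holds simultaneously for all criteria of [16] that demand convergence to a single program. The exceptions are finite classes of pairwise distinct cardinalities, and these cardinalities can be confined to any given infinite recursive set. So for these criteria neither infinite classes nor classes of bounded size cause any difficulty.

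2. **Finite classes of unbounded size are an obstacle in every language** (Theorems 13–16). In each complete decidable language, and even in each complete $\Sigma_4$ language, the hierarchy on finite classes equals the classical one. This extends to other criteria, under a closure condition and a bound on their arithmetical complexity.

3. **Behaviourally correct learning has a second obstacle** (Corollary 19). If the hypothesis space is fixed, no complete $\Sigma_5$ language permits uniform $Bc$-learning of all infinite $Bc$-learnable classes.

Thus the cardinalities 1 and 2 in [16] depend on the language. The finiteness of the witnesses, on the other hand, is necessary in general.

The first result has two limitations. The descriptions in the new language carry their learners with them, and ordinary descriptions cannot be translated into it effectively. What has to be proved is that such a language can be decidable and complete and still never miss a learner outside the exceptional family. Moreover, the learners use an acceptable hypothesis space. Nothing positive is claimed for the restricted model of [16].

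The construction of unique descriptions adapts Kummer's proof [11] of Friedberg's theorem [5]. Lemma 9, which replaces the recursion theorem, refines the classical argument that the infinite r.e. sets cannot be listed effectively. Theorem 18 is an analogue for function classes of a theorem of Beros [2] on language learning. Non-acceptable numberings have been studied as hypothesis spaces in [7], and with regard to index sets in [8]. A different general method for separating criteria, based on self-learning classes, is due to Case and Kötzing [3].

## 2 Preliminaries

### 2.1 Notations

For recursion theory see [13,14]. $\mathcal R$ is the set of total recursive functions, and a *class* is a subset of $\mathcal R$. We fix an acceptable numbering $\tau$ of the partial-recursive functions and a pairing function $\langle\cdot,\cdot\rangle$.

Functions are identified with their sequences of values, and $f[n]=(f(0),\dots,f(n))$. For $c\in\mathbb N$, the function $cf$ has the values $c,f(0),f(1),\dots$, and $cU=\{cf\mid f\in U\}$. The class of recursive functions beginning with the finite sequence $\sigma$ is $[\sigma]$.

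A *strategy* is a partial-recursive map from finite sequences to $\mathbb N\cup\{?\}$. Let $M_0,M_1,\dots$ be an acceptable list of all strategies. A two-place strategy $S$ is viewed as an effective sequence $(S_d)_{d\in\mathbb N}$ of strategies.

The oracle $\emptyset''$ decides totality and equivalence of programs. It therefore computes programs for a list $r_0,r_1,\dots$ of $\mathcal R$ without repetitions. In statements about arithmetical complexity, $r_x$ is represented by $x$, and a finite class by the list of its representatives. Recall that $\Delta_3$ means decidable in $\emptyset''$, that $\Sigma_3$ means r.e. in $\emptyset''$, and that $\Sigma_4$ and $\Pi_4$ relations have the forms $\exists\forall$ and $\forall\exists$ over a $\Delta_3$ relation.

### 2.2 Inference criteria

**Definition 1** Let $\psi$ be a partial-recursive numbering, called the hypothesis space. Let $f\in\mathcal R$, and let $M$ be a strategy for which all values $h_n=M(f[n])$ are defined. Then $M$ learns $f$ with respect to $\psi$ under the criterion

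- $Ex$, if $(h_n)$ converges to a $\psi$-program for $f$;
- $Bc$, if $\psi_{h_n}=f$ for almost all $n$;
- $Bc^*$, if for almost all $n$ the function $\psi_{h_n}$ agrees with $f$ on almost all arguments.

The following criteria demand $Ex$-learning together with a further condition.

- $Ex_m$: after an initial, possibly empty, run of signs "?" the hypothesis changes at most $m$ times. No other use of "?" is permitted.
- $Cons$: $\psi_{h_n}(x)=f(x)$ for all $n$ and all $x\le n$.
- $Conf$: $\psi_{h_n}(x)$ is undefined or equals $f(x)$, for all $n$ and all $x\le n$.
- $Cex$: each $\psi_{h_n}$ equals $f$ or has a defined value different from that of $f$.
- $Total$: each $\psi_{h_n}$ is total.

Let $\mathbb I$ be the set of these criteria and $\mathbb I_0=\mathbb I\setminus\{Bc,Bc^*\}$. Every class learnable under one of them is learnable with respect to $\tau$ [16, Lemma 7]. So $\tau$ is the hypothesis space unless stated otherwise.

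We write $I(M)$ for the class of functions that $M$ learns under $I$, and $U\in I$ if $U\subseteq I(M)$ for some $M$. It is known that $I\subseteq Ex\subseteq Bc$ for $I\in\mathbb I_0$, and that $\mathcal R\in Bc^*\setminus Bc$. The full hierarchy is summarized in [16, Theorem 8].

Several results below need only a few properties of a criterion.

**Definition 2** An *inference criterion* is any map $I$ assigning a class $I(M)$ to each strategy $M$. Its *type* is the arithmetical complexity of the relation $r_x\in I(M_e)$. It is *standard* if every finite class belongs to $I$ and the following holds for every sequence $(U_c)$ of classes.

(T) $\bigcup_c cU_c\in I$ iff there is a two-place strategy $S$ with $U_c\subseteq I(S_c)$ for all $c$.

**Lemma 3** *All criteria in $\mathbb I$ are standard. $Bc$ has type $\Sigma_3$. The criteria in $\mathbb I_0$ have type $\Delta_3$, uniformly in the criterion and in a program for the hypothesis space.*

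*Proof.* Given a program for $f$, it is a $\Pi_2$ condition that all $h_n$ are defined. If they are, convergence is a $\Sigma_2$ condition, and $\emptyset''$ can find the limit and test its correctness. The further conditions in Definition 1 are all $\Pi_2$. Success under $Bc$ says that a $\Pi_2$ condition holds for almost all $n$. This proves the claims about types.

Let a finite class be given by a list of pairwise inequivalent total programs. For $Ex_m$, return "?" until only one of them agrees with the data, and then return that one. For the other criteria, return the first program that agrees with the data. These learners are computable from the list.

Property (T) is trivial for $Bc^*$, so consider the other criteria. Given $S$, define a learner on $c\sigma$ by prefixing the value $c$ to the hypothesis $S_c(\sigma)$, and pass on any "?". On the single value $c$ it returns "?" in the case of $Ex_m$, and a program for $c0^\infty$ otherwise. This learner identifies $\bigcup_c cU_c$.

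Conversely, let $M$ learn $cU_c$ with respect to $\psi$. Define $\psi'_i(x)$ by running $\psi_i(x+1)$ and $\psi_i(0)$ in parallel. Return $\psi_i(x+1)$, unless $\psi_i(0)$ first converges to a value other than $c$, in which case return 0.

If $\psi_i(0)$ is defined and differs from $c$, then $\psi'_i$ is total. Otherwise $\psi'_i$ is just $\psi_i$ without its first value. So correctness and all conditions of Definition 1 are preserved, and $\sigma\mapsto M(c\sigma)$ learns $U_c$ with respect to $\psi'$. For $\psi=\tau$, the $\psi'$-programs can be translated into $\tau$ uniformly in $c$. □

The criteria $Ex^a$, $Ex^*$ and $Bc^a$ with anomalies [4] are also standard and of type $\Sigma_3$. For them one simply adds or deletes the first value.

The next lemma says that non-learnability survives the removal of finitely many functions, provided at most one function is spared.

**Lemma 4** *Let $I$ be standard and $U\notin I$. There is a class $F\subseteq U$ with at most one element such that $U\setminus Y\notin I$ for every finite $Y$ disjoint from $F$.*

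*Proof.* We first show, for all classes $V$ and by induction on the length of $\sigma$, that
$$V\cap[\sigma]\in I\ \text{ and }\ V\setminus[\sigma]\in I\quad\text{imply}\quad V\in I. \tag{1}$$
This is trivial for the empty sequence. Let $\sigma=c\sigma'$ and $V_b=\{f\mid bf\in V\}$. By (T), the classes $V_b$ with $b\ne c$ are learnable uniformly in $b$, and both $V_c\cap[\sigma']$ and $V_c\setminus[\sigma']$ belong to $I$. By induction $V_c\in I$. Another application of (T) gives $V\in I$.

Suppose some $g\in U$ satisfies $U\cap[g[n]]\notin I$ for all $n$. Then $F=\{g\}$ works, since a finite class not containing $g$ is disjoint from some $[g[n]]$.

Otherwise (1) shows that adding one member of $U$ to a learnable subclass of $U$ preserves learnability. Then $F=\emptyset$ works. □

## 3 Uniform learning and description languages

### 3.1 Definitions

Fix an acceptable enumeration $(\varphi^d)_{d\in\mathbb N}$ of all two-place partial-recursive functions. The number $d$ *describes* the *recursive core*
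$$R_d=\{\varphi^d_i\mid i\in\mathbb N\}\cap\mathcal R .$$

**Definition 5** [16] Let $D\subseteq\mathbb N$. Then $D\in UniI$ if there is a two-place strategy $S$ with $R_d\subseteq I(S_d)$ for all $d\in D$.

For $I\in\mathbb I$, we write $D\in extUniI$ if there is a two-place strategy $S$ such that, for each $d\in D$, the strategy $S_d$ $I$-learns $R_d$ with respect to some hypothesis space, which may depend arbitrarily on $d$.

The suffix $[*]$ adds the requirement that all cores described by $D$ are finite.

**Definition 6** A *description language* is a set $L\subseteq\mathbb N$ of admitted descriptions. It is *complete* if every recursive core equals $R_d$ for some $d\in L$. It is *adequate* for $I$ if $\{d\in L\mid R_d\in I\}\in UniI$.

This covers every effective replacement of $\varphi$. If $\chi$ is any three-place partial-recursive function, the s-m-n theorem and padding give a strictly increasing recursive $t$ with $\varphi^{t(n)}=\chi^n$. Uniform learning from $\chi$-indices is then the same as uniform learning in the decidable language $\{t(n)\mid n\in\mathbb N\}$. Conversely, every infinite decidable language arises in this way.

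### 3.2 Helpful results

The recursive cores are exactly the classes that can be enumerated with the oracle $\emptyset''$.

**Lemma 7** *The classes $R_d$ are uniformly $\Sigma_3$. Conversely, for each uniformly $\Sigma_3$ sequence $(A_n)$ of classes there is a strictly increasing recursive $t$ with $R_{t(n)}=A_n$ for all $n$.*

*Proof.* The first claim holds because $\emptyset''$ decides whether $\varphi^d_i=r_x$.

For the second, write the $\Sigma_3$ relation "$\tau_i$ is total and belongs to $A_n$" as $\exists u\,\forall x\,\exists z\,Q(n,i,u,x,z)$ with $Q$ recursive. Let $\chi^n_{\langle i,u\rangle}(x)=\tau_i(x)$ if $\exists z\,Q(n,i,u,x,z)$, and let it be undefined otherwise. The total functions enumerated by $\chi^n$ are exactly the members of $A_n$. Now choose $t$ as above. □

A class can also be made to depend on a $\Pi_4$ condition, if a finite remainder is tolerated when the condition fails.

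**Lemma 8** *Let $(B_j)$ be a uniformly $\Sigma_3$ sequence of classes, $\Gamma$ a $\Pi_4$ set, and $(N_j)$ a uniformly recursive sequence of infinite sets. There is a uniformly $\Sigma_3$ sequence $(A_j)$ such that*

1. *$A_j=B_j$, if $j\in\Gamma$ and $B_j$ is infinite;*
2. *otherwise $A_j$ is finite and $\operatorname{card}A_j\in N_j\cup\{0\}$.*

*Proof.* Write $j\in\Gamma$ as $\forall a\,\exists b\,Q(j,a,b)$ with $Q\in\Delta_3$. Enumerate $B_j$ without repetitions, using $\emptyset''$. For each $n\in N_j$, wait until $n$ elements have appeared and a witness $b$ has been found for every $a\le n$. Then put the first $n$ elements into $A_j$.

In case 1 this happens for all $n\in N_j$. In case 2 it happens for only finitely many. □

An arbitrary language need not satisfy the recursion theorem. The next two results provide a substitute. Let $U$ be a class and $P$ a relation between numbers and finite classes. Call $P$ *dense in $U$* if there is a finite $F\subseteq U$ with the following property: for every $e$ and every finite $Y$ disjoint from $F$, some finite $G\subseteq U\setminus Y$ satisfies $P(e,G)$.

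**Lemma 9** *Let $U$ be a recursive core and $P$ a $\Sigma_4$ relation dense in $U$. Let $E$ be a $\Sigma_4$ set such that no $R_d$ with $d\in E$ is a finite subclass of $U$. Then there is a recursive core $V\subseteq U$ such that*

1. *for every $e$, some finite $G\subseteq V$ satisfies $P(e,G)$;*
2. *$R_d\not\subseteq V$ for all $d\in E$.*

*Proof.* Choose $\Delta_3$ relations $Q,Q'$ with
$$d\in E\iff\exists u\,\forall s\;Q(d,u,s),$$
$$G\subseteq U\text{ and }P(e,G)\iff\exists u\,\forall s\;Q'(e,G,u,s).$$
In the second line, $u$ can include a stage by which $G$ has been enumerated into $U$. So we may assume that $Q'(e,G,u,0)$ already implies $G\subseteq U$.

We enumerate $V$ with the oracle $\emptyset''$. Markers $y_0,y_1,\dots$ indicate functions that are to be kept out of $V$. Initially all markers are undefined and $V=F$, where $F$ witnesses density.

*Stage $s$.* For $i=0,\dots,s$ in this order, carry out (a) and then (b).

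(a) Find the least pair $(G,u)$ such that $Q'(i,G,u,s')$ holds for all $s'\le s$ and $G$ contains none of the markers $y_0,\dots,y_{i-1}$. Add $G$ to $V$.

(b) Let $i=\langle d,v\rangle$. If $y_i$ is defined and not in $V$, keep it. Otherwise search in parallel for a member of $R_d$ outside the current $V$, and for an $s'$ with $\neg Q(d,v,s')$. If the first search succeeds first, let $y_i$ be the function found. If the second does, let $y_i$ be undefined.

*Fact 1. Every stage ends.*

The current $V$ is always a finite subclass of $U$. The markers respected in (a) have been updated earlier in the same stage. They lie outside $V$, and so outside $F$. Hence the search in (a) succeeds by density. If the second search in (b) never succeeds, then $d\in E$. In that case $R_d$ is not contained in the current $V$, and the first search succeeds.

*Fact 2. For each $i$, the pair chosen in (a) and the marker $y_i$ are eventually constant.*

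Assume this for all smaller indices. Consider the least pair $(G,u)$ that satisfies $\forall s\,Q'(i,G,u,s)$ and avoids the final values of $y_0,\dots,y_{i-1}$. Each smaller pair is eventually rejected, so this pair is chosen from some stage on.

After that stage, the steps (a) with index at most $i$ add nothing new to $V$. Those with a larger index respect $y_i$. So if $y_i$ is defined at the end of any later stage, it keeps its value forever and never enters $V$. This proves Fact 2.

The final choice in step (a) for $i=e$ proves claim 1. If $d\in E$, take $v$ with $\forall s\,Q(d,v,s)$. The marker $y_{\langle d,v\rangle}$ is then defined after every execution of its step (b), and its final value lies in $R_d\setminus V$. This proves claim 2. By Lemma 7, $V$ is a recursive core. □

**Proposition 10** *Let $U$ be a recursive core and $P$ a $\Sigma_4$ relation dense in $U$. Let $L$ be a $\Sigma_4$ language describing every recursive core contained in $U$. Then there is a $d\in L$ such that $R_d$ is a finite subclass of $U$ and some $G\subseteq R_d$ satisfies $P(d,G)$.*

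*Proof.* The set
$$E=\{d\in L\mid \text{some finite }G\subseteq R_d\text{ satisfies }P(d,G)\}$$
is $\Sigma_4$. If the claim fails, Lemma 9 applies to $E$ and yields a core $V\subseteq U$. Choose $d\in L$ with $R_d=V$. Claim 1 of the lemma gives $d\in E$, and this contradicts claim 2. □

## 4 The power of description languages

### 4.1 An almost universal uniform learner

**Theorem 11** *Let $N$ be an infinite recursive set of positive integers. There are a decidable language $L$, a family $\mathcal X$ of finite classes, and an algorithm with the following properties.*

1. *Every recursive core has exactly one description in $L$.*
2. *The cardinalities of the members of $\mathcal X$ are pairwise distinct and belong to $N$.*
3. *On input $d\in L$ and $I\in\mathbb I_0$, the algorithm returns either "no" or a strategy. Suppose $R_d\notin\mathcal X$. Then the answer is "no" iff $R_d\notin I$, and a strategy returned $I$-learns $R_d$.*

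*Proof.* The idea is that a description names learners for some criteria and asserts that the other criteria cannot be met. The first part is enforced by discarding all functions on which a named learner fails. The second part is a $\Pi_4$ assertion, so Lemma 8 can reduce the class to a finite one if it is false. Repetitions are removed afterwards.

Split $N$ into disjoint, uniformly recursive, infinite sets $N_*,N_0,N_1,\dots$.

*Step 1: a list of all cores.* A *certificate* is a finite partial map $c$ from $\mathbb I_0$ to indices of strategies. It *covers* $I$ if $I$ is in its domain, or if $I=Ex_m$ and some $Ex_{m'}$ with $m'\le m$ is in its domain. Let the numbers $j$ code objects of two kinds.

If $j$ codes a finite list of programs, let $A_j$ be the class they compute, provided they are total and pairwise inequivalent. Otherwise let $A_j=\emptyset$.

If $j$ codes a pair $(i,c)$ of a number and a certificate, put
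$$B_j=R_i\cap\bigcap_{I\in\operatorname{dom}c}I(M_{c(I)}).$$
Let $\Gamma$ consist of those $j$ of this kind for which $B_j\notin I$ holds for every $I\in\mathbb I_0$ not covered by $c$. This says that for each such $I$ and each $e$ there is an $f\in B_j\setminus I(M_e)$. By Lemma 3, the $B_j$ are uniformly $\Sigma_3$ and $\Gamma$ is $\Pi_4$. Obtain $A_j$ from Lemma 8.

*Fact 1. If $j$ codes $(i,c)$ and $A_j$ is infinite, then $A_j\in I$ iff $c$ covers $I$. In that case $c$ names an $I$-learner for $A_j$.*

Indeed, an infinite $A_j$ equals $B_j$, and $j\in\Gamma$.

*Fact 2. Every recursive core occurs among the $A_j$.*

Finite cores are given by lists. Let $R_i$ be infinite. Let $c$ name a learner for $R_i$ under each of $Ex$, $Cons$, $Conf$, $Cex$, $Total$ for which one exists, and under $Ex_m$ for the least possible $m$, if there is one. If $j$ codes $(i,c)$, then $B_j=R_i$ and $j\in\Gamma$. So $A_j=R_i$.

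*Step 2: removing repetitions.* Let
$$\mathcal G=\{\{r_0,\dots,r_{n-1}\}\mid n\in N_*\},$$
$$K=\{j\mid A_j\notin\mathcal G\text{ and }A_{j'}\ne A_j\text{ for all }j'<j\}.$$

The set $K$ is $\Sigma_4$. To see this, note that inequality of $\Sigma_3$ classes is $\Sigma_4$. A class $A_j\ne\mathcal R$ lies outside $\mathcal G$ iff it contains some $r_x$ and omits an earlier $r_{x'}$, or equals $\{r_0,\dots,r_{n-1}\}$ for some $n\notin N_*$. Both conditions are $\Sigma_4$. The least index of $\mathcal R$ is a single number, which is added separately.

Hence there is a $\Pi_3$ set $Z$ that contains exactly one pair $\langle j,u\rangle$ for each $j\in K$, and no other pairs. Namely, write $K$ in $\exists\forall$ form, and let $u$ code the least witness together with the least refutations of all smaller ones. The complement of $Z$ is infinite and $\Sigma_3$. Enumerate it as $z_0,z_1,\dots$ without repetitions, using $\emptyset''$. With the same oracle, enumerate classes $V_n$ as follows.

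*Stage $s$.*

(a) For each $z=\langle j,u\rangle\le s$ not among $z_0,\dots,z_s$, put into $V_{2z}$ the members of $A_j$ enumerated within $s$ steps.

(b) Enlarge $V_{2z_s}$ to the smallest unused member of $\mathcal G$ that contains it.

(c) Let $V_{2s+1}$ be the smallest member of $\mathcal G$ that is still unused.

Each member of $\mathcal G$ is used exactly once. The classes not assigned in (b) or (c) are the $V_{2\langle j,u\rangle}$ with $\langle j,u\rangle\in Z$, and such a class equals $A_j$. By Fact 2 and the choice of $Z$, they run through the cores outside $\mathcal G$ without repetitions.

Apply Lemma 7 to $(V_n)$, and let $L$ be the range of the resulting function $t$. Put
$$\mathcal X=\mathcal G\cup\{A_j\mid j\text{ codes a pair and }A_j\text{ is finite and non-empty}\}.$$

*ad 1.* $L$ is decidable because $t$ is strictly increasing. The $V_n$ list every core exactly once.

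*ad 2.* The members of $\mathcal G$ have distinct cardinalities in $N_*$. Every other member $A_j$ of $\mathcal X$ has its cardinality in $N_j$.

*ad 3.* The one description of the empty class is stored, and is answered with an arbitrary strategy. On any other input $d=t(n)$, the algorithm answers "no" if $n$ is odd.

Let $n=2\langle j,u\rangle$. If $j$ codes a list, the algorithm returns the learner for that list from the proof of Lemma 3. If $j$ codes $(i,c)$, it returns the $I$-learner named by $c$ when $c$ covers $I$, and "no" otherwise.

Suppose $R_d$ is non-empty and not in $\mathcal X$. Then $n$ is even and $R_d=A_j$. Either $j$ codes a list of total, pairwise inequivalent programs for this class, or Fact 1 applies. In both cases the answer is correct. □

**Corollary 12** *Let $L$ be as in Theorem 11, $I\in\mathbb I_0$ and $D\subseteq L$. Suppose the finite cores described by $D$ have bounded cardinality. Then $D\in UniI$ iff $R_d\in I$ for all $d\in D$.*

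*In particular, $\{d\in L\mid \operatorname{card}R_d\le k\}\in UniJ$ for every $k$ and every $J\in\mathbb I$.*

*Proof.* Only finitely many members of $D$ describe classes in $\mathcal X$. Store learners for these, and use the algorithm for the others. For the last claim, note that an $Ex$-learner is also a $Bc$- and $Bc^*$-learner. □

*Remark.* The function $h$ that maps each $d$ to the description of $R_d$ in $L$ is not recursive, even in $\emptyset''$. Suppose it were, and let $S$ uniformly $Ex$-learn the singletons in $L$. By Lemma 7 and the recursion theorem, there would be a $d$ such that $R_d$ consists of the first $r_x$ outside $Ex(S_{h(d)})$. Then $S$ would fail on $h(d)$.

The same argument shows that Corollary 12 fails for any decidable language that contains an index of every *numbering*, because $\emptyset''$ decides equality of numberings. So it matters that completeness refers to the classes described.

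### 4.2 Separations valid in every language

The exceptional family in Theorem 11 cannot be avoided. The reason is that, in every sufficiently expressive language, the finite subclasses of a core are together as hard as the core itself.

**Theorem 13** *Let $I$ be a standard criterion of type $\Pi_4$, and let $U$ be a recursive core. Let $L$ be a $\Sigma_4$ language describing every recursive core contained in $U$. Then*
$$U\in I\iff\{d\in L\mid R_d\text{ is a finite subclass of }U\}\in UniI .$$

*Proof.* A learner for $U$ serves for all its subclasses.

Conversely, let $U\notin I$, and let $S$ be any two-place strategy. Let $P(d,G)$ be the $\Sigma_4$ relation $G\not\subseteq I(S_d)$. By Lemma 4 it is dense in $U$. Proposition 10 yields a $d\in L$ such that $R_d$ is a finite subclass of $U$ which $S_d$ does not learn. □

**Theorem 14** *Let $I$ and $J$ be standard criteria, where $I$ has type $\Pi_4$, and $J$ has type $\Sigma_3$ or equals $Bc^*$. Let $L$ be a $\Sigma_4$ language describing every $J$-learnable recursive core. The following are equivalent.*

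1. *$J\subseteq I$.*
2. *Every $D\subseteq L$ in $UniJ$ belongs to $UniI$.*
3. *Every $D\subseteq L$ in $UniJ[*]$ belongs to $UniI$.*

*Proof.* By (T), $D\in UniJ$ iff $\bigcup_{d\in D}dR_d\in J$, and likewise for $I$. So 1 implies 2. Trivially 2 implies 3.

Assume 3. Every $J$-learnable class is contained in a $J$-learnable core $U$: take $U=J(M)$ for a suitable $M$ and use Lemma 7, or take $U=\mathcal R$ if $J=Bc^*$. The language $L$ describes all cores contained in $U$. Its descriptions of finite subclasses of $U$ form a set in $UniJ[*]$, and hence in $UniI$. By Theorem 13, $U\in I$. □

The case $I=Bc^*$ is trivial. So Theorem 14 shows that the hierarchy of the classes $UniI[*]$, $I\in\mathbb I$, is the same in every complete $\Sigma_4$ language, and equals the classical hierarchy. In the language of Theorem 11, every separating family of finite classes must contain infinitely many members of $\mathcal X$.

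The separations for freely chosen hypothesis spaces persist as well.

**Theorem 15** *Let $I\in\mathbb I_0$ and $J\in\mathbb I$, and suppose $UniJ[*]\setminus extUniI$ is non-empty. Then every $\Sigma_4$ language $L$ describing all $J$-learnable recursive cores has a subset in $UniJ[*]\setminus extUniI$.*

*Proof.* Fix $D\in UniJ[*]\setminus extUniI$. By (T), the union of the classes $\langle c,d\rangle R_d$, for $c\in\mathbb N$ and $d\in D$, belongs to $J$. As above, it is contained in a $J$-learnable core $U$. The set
$$D'=\{e\in L\mid R_e\text{ is a finite subclass of }U\}$$
belongs to $UniJ[*]$.

Let $S$ be any two-place strategy. Let $P(e,G)$ say that $S_e$ does not $I$-learn $G$ with respect to any hypothesis space. By Lemma 3 this relation is $\Pi_3$.

To see that $P$ is dense in $U$, take $e$ and a finite class $Y$. Choose $c$ such that no function in $Y$ begins with a value of the form $\langle c,d\rangle$. Suppose $P(e,\langle c,d\rangle R_d)$ failed for all $d\in D$. By the last part of the proof of Lemma 3, the strategies $\sigma\mapsto S_e(\langle c,d\rangle\sigma)$ would witness $D\in extUniI$. Hence one of these finite classes satisfies $P$, and it avoids $Y$.

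Proposition 10 now gives an $e\in D'$ such that $S_e$ fails on $R_e$ in every hypothesis space. Thus $D'\notin extUniI$. □

By [16, Theorems 23 and 24], the assumption holds whenever $I$ is $Ex$, $Cons$, $Conf$ or some $Ex_m$, and $J\not\subseteq I$. In particular, no complete $\Sigma_4$ language makes all finite classes uniformly $Ex$-learnable, even with a free choice of hypothesis spaces.

We can now characterize the families of finite classes that a change of language can make learnable.

**Theorem 16** *Let $I$ be a standard criterion of type $\Sigma_3$. Let $\mathcal C$ be a family of finite classes, closed under subclasses, such that the finite classes outside $\mathcal C$ form a $\Sigma_3$ set. The following are equivalent.*

1. *Some complete decidable language $L$ satisfies $\{d\in L\mid R_d\in\mathcal C\}\in UniI$.*
2. *Some complete $\Sigma_4$ language has this property.*
3. *Every recursive core whose finite subclasses all lie in $\mathcal C$ belongs to $I$.*

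*Proof.* Clearly 1 implies 2, and 2 implies 3 by Theorem 13.

Assume 3, and apply Lemma 7 to a list of classes of two kinds. The first kind consists of the classes $R_i\cap I(M_e)$. The second kind has one entry for each $i$. This entry is $R_i$ if $R_i$ has a finite subclass outside $\mathcal C$, and is empty otherwise.

The first kind includes all learnable cores. By 3, the second includes all other cores. So the language is complete. A description of the first kind names a learner $M_e$ for its class. A description of the second kind describes no non-empty member of $\mathcal C$. □

For example, let $\mathcal C$ consist of the finite classes whose members pairwise agree almost everywhere. A core as in 3 consists of finite variants of one function, so it is $Total$-learnable by enumeration. But the core of all functions with finite support lies in no $Ex_m$. Hence some complete decidable language makes $\mathcal C$ uniformly $Total$-learnable, and none makes it uniformly $Ex_m$-learnable.

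### 4.3 Behaviourally correct learning

It remains to decide whether the infinite classes can also be dealt with for $Bc$. This depends only on the complexity of learnability.

**Theorem 17** *Let $I$ be a standard criterion of type $\Sigma_3$. The following are equivalent.*

1. *Some complete decidable language $L$ satisfies $\{d\in L\mid R_d\text{ is infinite and }R_d\in I\}\in UniI$.*
2. *Some complete $\Sigma_5$ language has this property.*
3. *The set $\{i\mid R_i\notin I\}$ is $\Sigma_5$.*

*Proof.* Clearly 1 implies 2. Let $L$ and $S$ witness 2. Since finite classes are learnable,
$$R_i\notin I\iff\exists d\in L\ \big(R_d=R_i,\ \ R_d\text{ is infinite},\ \ R_d\not\subseteq I(S_d)\big).$$
The three conditions in brackets are $\Pi_4$, $\Pi_4$ and $\Sigma_4$, respectively. This gives 3.

Assume 3, and choose a $\Pi_4$ set $\Gamma$ such that $R_i\notin I$ iff $\langle i,u\rangle\in\Gamma$ for some $u$. Apply Lemma 8 with $B_{\langle i,u\rangle}=R_i$. The resulting list contains all unlearnable cores, and otherwise only finite classes. Add the classes $R_i\cap I(M_e)$ and apply Lemma 7. This yields a complete decidable language, in which every description of an infinite learnable class names a learner for it. □

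Condition 3 holds for every criterion of type $\Delta_3$. It fails for $Bc$.

**Theorem 18** *The set $\{d\mid R_d\in Bc\}$ is $\Sigma_5$-complete.*

*Proof.* The condition $\exists e\,(R_d\subseteq Bc(M_e))$ is $\Sigma_5$.

Let $A$ be any $\Sigma_5$ set. The index set of the cofinite r.e. sets is $\Sigma_3$-complete, and this relativizes [14, Chapter IV]. Applying it first relative to $\emptyset''$ and then without oracle, we obtain uniformly r.e. sets $W_{x,e}$ such that
$$x\in A\iff W_{x,e}\text{ is cofinite for almost all }e .$$

For all $x$, $e$ and $j\le e$ we construct a function $f=f_{x,e,j}$. We use the diagonalization against $Bc$-learners from [16, Theorem 24], but act only at arguments that have not yet entered $W=W_{x,e}$. Start with the one-element sequence $\sigma=(\langle e,j\rangle)$.

*Stage $s$.* For $|\sigma|\le y\le s$, let $\rho_y=\sigma0^{y-|\sigma|}$. Look for such a $y$ with the following properties:

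- $y$ is not enumerated into $W$ within $s$ steps;
- $M_j(\rho_y)$ and $\tau_{M_j(\rho_y)}(y)$ are both computed within $s$ steps, and the latter equals 0.

If there is one, take the least and replace $\sigma$ by $\rho_y1$.

If $\sigma$ is extended infinitely often, let $f$ be the union of its values. Otherwise let $f=\sigma0^\infty$ for the final $\sigma$. In both cases $f$ is recursive, and $\emptyset''$ can tell which case holds and find a program for $f$. By Lemma 7 there is a recursive $t$ with
$$R_{t(x)}=\{f_{x,e,j}\mid j\le e\}.$$

*Fact 1. A program for the restriction of $f$ to $W$ is computable from $x,e,j$.*

On input $y$, wait for a stage by which $y$ has entered $W$. Return the value of $\sigma0^\infty$ at $y$, where $\sigma$ is the sequence at the end of that stage. No later stage changes this value.

*Fact 2. If $W$ is not cofinite, then $f\notin Bc(M_j)$.*

If $\sigma$ is extended infinitely often, each extension refutes the hypothesis of $M_j$ on a new initial segment of $f$. Otherwise consider any $y\notin W$ with $y\ge|\sigma|$, for the final $\sigma$. Then $M_j(f[y-1])$ is not a program for $f$, since it would have caused a further extension. There are infinitely many such $y$.

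Suppose $x\in A$. Then $W_{x,e}$ is cofinite for all but finitely many pairs $(e,j)$ with $j\le e$. A learner reads this pair from $f(0)$. For the exceptional pairs it returns a stored program. For the others it returns the program from Fact 1, patched with the data seen so far. Thus $R_{t(x)}\in Bc$.

Suppose $x\notin A$. Then for each $j$ there is an $e\ge j$ such that $W_{x,e}$ is not cofinite. By Fact 2, $R_{t(x)}\notin Bc$. □

We obtain the exact complexity of an adequate choice of descriptions.

**Corollary 19**

1. *For each $I\in\mathbb I_0$ there is a complete $\Pi_4$ language adequate for $I$, but no complete $\Sigma_4$ language is adequate for $I$.*
2. *There is a complete $\Pi_5$ language adequate for $Bc$. No complete $\Sigma_5$ language permits uniform $Bc$-learning even of the infinite $Bc$-learnable cores.*

*Proof.* By Lemma 7, choose a strictly increasing recursive $t$ with $R_{t(2\langle i,e\rangle)}=R_i\cap I(M_e)$ and $R_{t(2i+1)}=R_i$. Admit all descriptions of the first form, and admit $t(2i+1)$ iff $R_i\notin I$. This language is complete and adequate. It is $\Pi_4$ for $I\in\mathbb I_0$, and $\Pi_5$ for $I=Bc$.

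The negative claim in 1 follows from Theorem 13 with $U=\mathcal R$. The one in 2 follows from Theorems 17 and 18, since the complement of a $\Sigma_5$-complete set is not $\Sigma_5$. □

Claim 2 concerns a fixed hypothesis space. If the space may be chosen freely, all $Bc$-learnable cores are uniformly $Bc$-learnable in any language [16, proof of Theorem 29].

The proof of Theorem 18 also locates the boundary within the anomaly hierarchy. For $x\in A$ the class constructed lies in $Ex^*$, and $Ex^*\subseteq Bc$ [4]. So the conditions of Theorem 17 fail for $Ex^*$. They hold for $Ex^a$ with $a\in\mathbb N$, because that criterion has type $\Delta_3$.

## 5 Conclusions

For the criteria in $\mathbb I_0$, a complete decidable description language can remove every obstacle to uniform learning except a sparse sequence of finite classes. No such language removes all exceptions, and those that remain separate the whole classical hierarchy. Finite classes of unbounded size are therefore exactly the part of the difficulty that does not depend on the language. For $Bc$ there is a further obstacle on infinite classes, which comes from the higher arithmetical complexity of $Bc$-learnability.

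In the restricted model of [16] a description also fixes the hypothesis space, so it matters which numbering of a core is admitted. The corresponding classification for that model is left open.

## References

[1] G. Baliga, J. Case, S. Jain, The synthesis of language learners, Information and Computation 152 (1999) 16–43.

[2] A. Beros, Learning theory in the arithmetic hierarchy, Journal of Symbolic Logic 79 (2014) 908–927.

[3] J. Case, T. Kötzing, Measuring learning complexity with criteria epitomizers, in: Proc. STACS 2011.

[4] J. Case, C. Smith, Comparison of identification criteria for machine inductive inference, Theoretical Computer Science 25 (1983) 193–220.

[5] R. Friedberg, Three theorems on recursive enumeration, Journal of Symbolic Logic 23 (1958) 309–316.

[6] E. M. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[7] S. Jain, F. Stephan, Learning in Friedberg numberings, Information and Computation 206 (2008) 776–790.

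[8] S. Jain, F. Stephan, J. Teutsch, Index sets and universal numberings, Journal of Computer and System Sciences 77 (2011) 760–773.

[9] K. P. Jantke, Natural properties of strategies identifying recursive functions, Elektronische Informationsverarbeitung und Kybernetik 15 (1979) 487–496.

[10] S. Kapur, G. Bilardi, On uniform learnability of language families, Information Processing Letters 44 (1992) 35–38.

[11] M. Kummer, An easy priority-free proof of a theorem of Friedberg, Theoretical Computer Science 74 (1990) 249–251.

[12] D. Osherson, M. Stob, S. Weinstein, Synthesizing inductive expertise, Information and Computation 77 (1988) 138–161.

[13] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

[14] R. Soare, Recursively Enumerable Sets and Degrees, Springer, 1987.

[15] S. Zilles, On the synthesis of strategies identifying recursive functions, in: Proc. COLT 2001, LNAI 2111, Springer, 2001.

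[16] S. Zilles, Separation of uniform learning classes, Theoretical Computer Science 313 (2004) 229–265. Statement numbers refer to the preprint of December 2002.

[17] S. Zilles, Merging uniform inductive learners, in: Proc. COLT 2002, LNAI 2375, Springer, 2002.
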